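\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,enumitem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\LL}{\textnormal{L-LFU}}
\newcommand{\GL}{\textnormal{G-LFU}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Instance-Optimal Online Caching with Switching Costs for Stochastic and Adversarial Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Instance-optimal caching with switching costs}
\institute{}
\maketitle

\begin{abstract}
We study online caching when a cache of size $C$ earns one unit per hit and pays $D$ units per fetched file. We give an anytime policy whose regret against the best cache in hindsight is, for every i.i.d.\ request distribution and every horizon, at most $2+\eps$ times that of the best policy that knows the distribution up to the names of the files. Under adversarial requests the same policy has regret $O(\sqrt{C(1+D)T}/\eps)$, which is the minimax order. We also determine the optimal dependence on the popularity gap $\Delta$. It is at most $O(1/\Delta+CD\log\log(D+4))$ for every library size, and the iterated logarithm is necessary. When updates are restricted to prescribed times, we find the order of the minimax regret for every schedule and every $D$, and attain it with a policy that is also instance-optimal for periodic updates.
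\keywords{Online caching \and switching cost \and instance optimality}
\end{abstract}

\section{Introduction}
A cache stores $C$ out of $L$ files and must choose them before it sees the next request. Changing its contents uses bandwidth, so a good policy has to follow popularity without fetching too often. Two request models are standard. In the stochastic model, requests are independent samples from an unknown distribution. In the adversarial model, they form an arbitrary sequence fixed in advance. An operator seldom knows which model applies, and would like one policy that has small regret in both.

For adversarial requests and free fetches, the minimax regret over $T$ slots is $\Theta(\sqrt{CT})$ when $L\ge2C$ \cite{paschos,bhatt}. Mukhopadhyay and Sinha \cite{ms} included a cost $D$ per fetch and analyzed Follow The Perturbed Leader (FTPL) with Gaussian noise. For a known horizon, the uniform noise of Kalai and Vempala \cite{kv} gives $O(\sqrt{C(1+D)T})$. Gradient policies with updates after every $r$ requests have regret $O(\sqrt{CrT})$ when fetches are free \cite{salem,carra}.

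For stochastic requests, let $\Delta$ be the difference between the $C$-th and $(C+1)$-th largest popularities. Bura et al.\ \cite{bura} showed that Least Frequently Used (LFU) has regret at most $\min\{16/\Delta^2,4C(L-C)/\Delta\}$ when $D=0$. Much earlier, Hofri and Shachnai \cite{hs} proved that sorting a list by request counts minimizes the expected access cost at every time. Neither result charges for moving items.

Guarantees for both models at once are known for experts without switching costs \cite{flipflop,mg,smart} and for bandits with switching costs \cite{rouyer,amir}. The closest work to ours is by Faizal, Singh, Karamchandani and Moharir \cite{faizal}. They proved that anytime FTPL has adversarial regret $O(\sqrt T)$ and stochastic regret $O((1+CD)\Delta^{-2}\log L)$, switching cost included. These bounds are optimal in $T$, but leave the dependence on the other parameters undetermined. For updates restricted to prescribed times, they asked for matching adversarial bounds and for the inclusion of the switching cost.

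\subsection{Our contributions}
We compare a policy, on each distribution separately, with the best policy that knows the sorted popularities and the horizon. This type of benchmark is familiar from distribution estimation \cite{os}.

In Section~\ref{sec:unres} we show that a lazy version of LFU, which replaces a file only when another leads it by more than $D$ requests, is within a factor $2$ of this benchmark. The bound has no additive term and holds for all $L$, $C$, $D$, $T$ and all distributions. This is our main result. A guarded version loses a further factor $1+\eps$ and is also minimax optimal, up to a factor $O(1/\eps)$, for adversarial requests. We then find the order of the best possible bound in terms of $C$, $D$ and $\Delta$. In Section~\ref{sec:res} we treat restricted switching and address both questions of \cite{faizal}.

Several ingredients are borrowed. The threshold $D$ is the break-even rule of ski rental \cite{karlin}. Leaving the leader when its observed regret exceeds a budget is the idea behind FlipFlop \cite{flipflop} and SMART \cite{smart}. Our fallback policy and its analysis follow \cite{kv}. Order-preserving couplings are a standard tool for particle systems \cite{liggett}, and doubly exponential time grids appear in \cite{cds,perchet}. The main new step is a coupling that compares the lazy rule with an arbitrary policy that pays for its fetches.

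\section{Problem formulation}
\emph{Cache configuration.} The library is $\{1,\dots,L\}$. In slot $t$ the cache holds a set $S_t$ of exactly $C<L$ files, and then receives a request $x_t$. As in \cite{faizal}, $S_1$ is uniformly random and free. Let $X_t(f)$ be the number of requests for $f$ in slots $1,\dots,t$. For a vector $z$, put $z(S)=\sum_{f\in S}z(f)$ and $\Phi(z)=\max_{|S|=C}z(S)$. A maximizer is a \emph{top-$C$ set} of $z$. We write $\log$ for the logarithm to base $2$.

\emph{File requests.} Adversarial requests are chosen obliviously. Stochastic requests are i.i.d.\ with a law $\nu$ that is a rearrangement of a sorted vector $\mu_1\ge\dots\ge\mu_L$. We write $\mathcal C$ for a top-$C$ set of $\nu$, and $\Delta_{\min}=\mu_C-\mu_{C+1}$.

\emph{Caching policy.} A policy chooses $S_t$ from the earlier requests and its own randomness. It is \emph{anytime} if it does not use the horizon. It is \emph{label-invariant} if renaming the files in the requests renames its caches in the same way, in distribution.

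\emph{Reward and switch cost.} Up to time $T$, a policy $\pi$ has $h^\pi_T$ hits and makes $u^\pi_T=\sum_{t<T}|S_{t+1}\setminus S_t|$ fetches. Its net utility is $h^\pi_T-Du^\pi_T$, where $D\ge0$. Throughout, $H=\lfloor D\rfloor+1$.

\emph{Performance metric.} Let $\Reg^\pi_T=\Phi(X_T)-h^\pi_T+Du^\pi_T$. The adversarial regret $R^\pi_A(T)$ is the supremum of $\E\Reg^\pi_T$ over request sequences. For stochastic requests we use
\[
R^\pi_H(T,\nu)=\E\Reg^\pi_T,\qquad R^\pi_S(T,\nu)=T\Phi(\mu)-\E[h^\pi_T-Du^\pi_T].
\]
The first compares with the best cache in hindsight. The second compares with $\mathcal C$ and is the metric of \cite{bura,faizal}. They differ by a quantity that does not depend on the policy:
\begin{equation}\label{eq:beta}
R_H^\pi-R_S^\pi=\beta_T:=\E\Phi(X_T)-T\Phi(\mu)\ge0 .
\end{equation}
Since $R_S^\pi$ is nondecreasing in $T$, it has a limit $R_S^\pi(\infty,\nu)$. With a bar denoting the average over the $L!$ rearrangements of $\mu$, our benchmarks are
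\[
\OPT_H(T,\mu)=\inf_\pi\bar R^\pi_H(T,\mu),\qquad \OPT_S(\mu)=\inf_\pi\bar R^\pi_S(\infty,\mu).
\]
The policies in these infima may depend on $\mu$, and in the first also on $T$. Renaming the files at random makes any policy label-invariant and replaces its regret by the average. Hence the benchmarks are unchanged if the average is replaced by the maximum.

\emph{Problem settings.}
\begin{enumerate}
\item \textbf{Setting 1:} Unrestricted switching. The cache may change in any slot.
\item \textbf{Setting 2:} Restricted switching. Time is divided into periods of known lengths $r_1,r_2,\dots$, and the cache may change only between periods. We put $t_0=0$, $t_i=r_1+\dots+r_i$ and $T=t_s$. The benchmarks obey the same schedule. Unlike \cite{faizal}, we allow $D>0$ here.
\end{enumerate}
Setting 1 is the case $r_i=1$, so we define the policies for Setting 2.

\section{Policies}
Both policies below are anytime and label-invariant, and neither uses $\mu$.

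\subsection{Lazy LFU (L-LFU)}
Algorithm~\ref{alg:l} maintains a set $A_t$. During period $i$, L-LFU caches $A_{t_{i-1}}$. For $D=0$ it is LFU.

\begin{algorithm}[H]
\caption{L-LFU}\label{alg:l}
\begin{algorithmic}[1]
\State $A_0\gets S_1$
\For{$t=1,2,\dots$}
\State Observe $x_t$ and pick a uniformly random minimizer $j$ of $X_t$ on $A_{t-1}$
\If{$x_t\notin A_{t-1}$ and $X_t(x_t)-X_t(j)>D$}
\State $A_t\gets(A_{t-1}\setminus\{j\})\cup\{x_t\}$ \Comment{an exchange}
\Else
\State $A_t\gets A_{t-1}$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

By induction on $t$,
\begin{equation}\label{eq:inv}
X_t(f)-X_t(j)\le H-1\le D\qquad\text{for all }f\notin A_t,\ j\in A_t .
\end{equation}
Indeed, only the requested file can break this bound, and only with a lead of exactly $H$. The exchange then restores it. In particular, each exchange raises the total count of the set by exactly $H$. If $K_t$ exchanges have been made by time $t$, then
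\begin{equation}\label{eq:acc}
X_t(A_t)=\#\{\tau\le t:x_\tau\in A_{\tau-1}\}+HK_t .
\end{equation}

\subsection{Guarded LFU (G-LFU)}
Fix $\eps\in(0,1]$. For $\eta>0$, define
\[
Q_i(\eta)=\sum_{l\le i}r_l\min\Big\{1,\frac{r_l+D}{\eta}\Big\},\qquad U(T)=\inf_{\eta>0}\{C\eta+Q_s(\eta)\}.
\]
If all periods have length $r$, then $U(T)=\min\{T,2\sqrt{C(r+D)T}\}$.

Let $\eta_k=2^kH$. The \emph{epoch} $k(i)$ of period $i$ is the least $k\ge0$ with $Q_i(\eta_k)\le C\eta_k$. It is nondecreasing in $i$. G-LFU runs Algorithm~\ref{alg:l} in the background and monitors
\[
g_i=X_{t_i}(A_{t_i})-X_{t_i}(A_{t_{i-1}})+D|A_{t_i}\setminus A_{t_{i-1}}| .
\]
In Setting 1, $g_i$ equals $H+D$ at an exchange and $0$ otherwise. When these charges exceed a budget, the policy uses FTPL for the rest of the epoch.

\begin{algorithm}[H]
\caption{G-LFU}\label{alg:g}
\begin{algorithmic}[1]
\State Sample $\gamma$ uniformly from $[0,1]^L$
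\For{each period $i$, with $k=k(i)$}
\If{$k\ge1$ and $\sum_{l<i:\,k(l)=k}g_l>5C\eta_k/\eps$}
\State Cache the top-$C$ set of $X_{t_{i-1}}+\eta_k\gamma$
\Else
\State Cache $A_{t_{i-1}}$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Setting 1: Unrestricted switching with switching cost}\label{sec:unres}

\subsection{Adversarial requests}
\begin{theorem}\label{thm:adv}
Let $U(T)=\min\{T,2\sqrt{C(1+D)T}\}$.
\begin{enumerate}[label=(\alph*)]
\item If $L\ge2C$, every policy has $R_A^\pi(T)\ge U(T)/16$.
\item For every $T$, $R_A^{\GL}(T)\le60\,U(T)/\eps$.
\end{enumerate}
\end{theorem}
We do not claim this rate as new. The theorem shows that the policy of the next result attains it, with no dependence on $L$. It is a special case of Theorem~\ref{thm:resadv}.

\subsection{Stochastic requests}
\begin{theorem}\label{thm:main}
For all $L$, $C$, $D$, $T$, $\mu$ and every rearrangement $\nu$ of $\mu$, the following hold.
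\begin{enumerate}[label=(\alph*)]
\item For every policy $\pi$, the expected number of hits of L-LFU is at least the expected net utility of $\pi$, averaged over the rearrangements of $\mu$.
\item $R_H^{\LL}(T,\nu)\le(1+D/H)\,\OPT_H(T,\mu)\le2\,\OPT_H(T,\mu)$.
\item $R_H^{\GL}(T,\nu)\le2(1+\eps)\,\OPT_H(T,\mu)$. If $\Delta_{\min}>0$, then also
\[
R_S^{\GL}(T,\nu)\le R_S^{\GL}(\infty,\nu)\le2(1+\eps)\,\OPT_S(\mu).
\]
\item Let $L=2$, $C=1$ and $D\ge1$. No anytime policy that is deterministic given $S_1$ satisfies (b) for all $T$ and $\nu$ with a factor below $2-2/(D+1)$.
\end{enumerate}
\end{theorem}

Part (a) says that waiting for a lead of more than $D$ loses no more hits than any competitor spends on fetches. Part (b) follows because, by \eqref{eq:acc}, the fetches of L-LFU cost at most its regret in hits. At $D=0$ the factor is $1$, which is the caching analogue of \cite{hs}. Both parts are proved in Appendix~\ref{app:main}. The proof also applies to the Bayes-optimal policy for any prior on $\nu$ that is invariant under renaming.

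Part (c) and Theorem~\ref{thm:adv} together give the guarantee for both request models. In the metric $R_S$ we compare total regrets. A factor valid for every $\mu$ and $T$ is impossible in that metric, since under uniform requests a policy that never fetches has $R_S=0$. Part (d) shows that the constant $2$ is asymptotically tight for deterministic policies. These two parts are proved in Appendix~\ref{app:cd}.

To compare with earlier bounds, we now express the benchmark through the gap. For $0<\Delta\le1/C$, put $B=D+2$, $M=1/(C\Delta)$ and
\[
\kappa=\frac{\log B}{\log\max\{2,B/M\}},\qquad \Lambda=1+\log\kappa,\qquad W=\frac1\Delta+CD\Lambda .
\]
Note that $1\le\kappa\le\min\{\log B,\,1+\log M\}$.

\begin{theorem}\label{thm:gap}
\begin{enumerate}[label=(\alph*)]
\item Every policy has $R_S^\pi(T,\nu)\ge C(1-C/L)\min\{D,\Delta_{\min}T\}$.
\item If $\Delta_{\min}\ge\Delta$, then $\OPT_S(\mu)=O(W)$. Hence $R_S^{\GL}(T,\nu)=O(W)$ for all $T$. The implied constants are absolute.
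\item If $\Delta\le1/(2C)$ and $L\ge2C\sqrt{\log B}$, there is a $\mu$ with $\Delta_{\min}\ge\Delta$ and $\OPT_S(\mu)\ge W/72$.
\end{enumerate}
\end{theorem}

Part (a) shows that a term linear in $D$ is unavoidable. Theorem 2(d) of \cite{faizal} states a bound of order $(\log D)^{1+\beta}$, for a fixed $\beta$, for a policy that begins with a waiting period. Its proof leaves out the update that ends this period. By part (a), that bound cannot hold for large $D$ once this update is charged.

Part (b) replaces the bound $O((1+CD)\Delta^{-2}\log L)$ of \cite{faizal} by $O(1/\Delta+CD\Lambda)$, and part (c) shows that this cannot be improved. The optimal order is not simply $1/\Delta+CD$. For example, when $D=1/(C\Delta)$ is large, it is $CD\log\log D$. The proof is in Appendix~\ref{app:gap}.

\section{Setting 2: Restricted switching}\label{sec:res}

\subsection{Stochastic requests}
Let $\rho\ge1$ be the least number with $t_i-t_1\le\rho\,t_{i-1}$ for $2\le i\le s$. Periodic schedules have $\rho=1$.

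\begin{theorem}\label{thm:ressto}
\begin{enumerate}[label=(\alph*)]
\item If $D=0$, then $R_H^{\GL}(T,\nu)\le(1+\eps)\,\OPT_H(T,\mu)$ for every schedule.
\item For every $D$, $R_H^{\GL}(T,\nu)\le(1+\eps)(1+2\rho)\,\OPT_H(T,\mu)$.
\item Let $L=2$, $C=1$, $s=2$, $r_1=1$, $r_2=\rho$ and $D=\rho^{3/4}$. For every policy there is a $\mu$ with $\bar R^\pi_H(T,\mu)\ge\frac14\rho^{1/4}\,\OPT_H(T,\mu)$.
\end{enumerate}
\end{theorem}
Part (a) covers the restricted setting of \cite{faizal}. Part (b) adds the switching cost, with the factor $3(1+\eps)$ for periodic updates. By part (c), some dependence on the schedule is necessary when $D>0$. The proof is in Appendix~\ref{app:ressto}.

\subsection{Adversarial requests}
\begin{theorem}\label{thm:resadv}
For every schedule and every $D\ge0$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $L\ge2C$, every policy has $R_A^\pi(T)\ge U(T)/16$.
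\item $R_A^{\GL}(T)\le60\,U(T)/\eps$.
\end{enumerate}
\end{theorem}
The lower bound in \cite{faizal} has order $(C\sum_ir_i^2)^{1/2}$ and applies when no period is too long. It was matched there for equal periods and $D=0$. Theorem~\ref{thm:resadv} needs none of these conditions. Its two parts are proved in Appendices~\ref{app:lb} and~\ref{app:guard}, respectively.

\section{Conclusion}
One anytime policy is within a factor $2+\eps$ of the best policy for each popularity distribution and has minimax-order regret for adversarial requests, with all fetches charged. Two questions remain: (1) whether a randomized policy can have a factor below $2$ uniformly in $D$, and (2) the optimal dependence on $\rho$ in Theorem~\ref{thm:ressto}.

\appendix
\section{Proof of part (b) of Theorems~\ref{thm:adv} and~\ref{thm:resadv}}\label{app:guard}
We prove a stronger statement, which is also used for stochastic requests.

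\begin{lemma}\label{lem:guard}
Fix the schedule, the requests and the random choices of Algorithm~\ref{alg:l}. Then
\[
\E_\gamma\Reg_T^{\GL}\le\min\{(1+\eps)\Reg_T^{\LL},\ 60\,U(T)/\eps\}.
\]
\end{lemma}

\begin{proof}
The \emph{local regret} of a policy on periods $p+1,\dots,q$ is $\Phi(X_{t_q})-\Phi(X_{t_p})$, minus its hits in these periods, plus the cost of its fetches between them.

\emph{Local regret of L-LFU.} Put
\[
e_i=\Phi(X_{t_i})-X_{t_i}(A_{t_i}),\qquad e_i'=\Phi(X_{t_i})-X_{t_i}(A_{t_{i-1}}).
\]
By \eqref{eq:inv}, $0\le e_i\le CD$, and so $0\le e_i'\le CD+r_i$. We have $g_i=e_i'-e_i+D|A_{t_i}\setminus A_{t_{i-1}}|\le r_i+2CD$. Also $g_i\ge0$, because by \eqref{eq:inv} each file of $A_{t_{i-1}}\setminus A_{t_i}$ leads each file of $A_{t_i}$ by at most $D$. In period $i$, the increase of $\Phi$ minus the hits equals $e_i'-e_{i-1}$. Hence the local regret of L-LFU is
\begin{equation}\label{eq:local}
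e_q'-e_p+\sum_{p<i<q}g_i,\qquad\text{and in particular}\qquad \Reg_T^{\LL}=e_s'+\sum_{i<s}g_i .
\end{equation}

\emph{Local regret of FTPL.} An epoch $k\ge1$ contains at most one maximal stretch $p+1,\dots,q$ of perturbed periods. The stretch does not depend on $\gamma$ and does not include the first period of the epoch. Let $\eta=\eta_k\ge2D$, let $Y_i$ be the top-$C$ set of $X_{t_i}+\eta\gamma$, and let $z_i=X_{t_i}-X_{t_{i-1}}$. Then
\[
\Phi(X_{t_i}+\eta\gamma)-\Phi(X_{t_{i-1}}+\eta\gamma)\le z_i(Y_i)\le z_i(Y_{i-1})+z_i(Y_i\setminus Y_{i-1}),
\]
and $z_i(Y_{i-1})$ is the number of hits in period $i$.

Fix a file $f$ and the noise of all other files. Let $\theta$ be the $C$-th largest of their perturbed counts at time $t_{i-1}$. Since counts only increase, $f\in Y_i\setminus Y_{i-1}$ requires $\theta-z_i(f)\le X_{t_{i-1}}(f)+\eta\gamma(f)\le\theta$. This has probability at most $\min\{1,z_i(f)/\eta\}$. Therefore
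\[
\E\big[z_i(Y_i\setminus Y_{i-1})+D|Y_i\setminus Y_{i-1}|\big]\le r_i\min\Big\{1,\frac{r_i}\eta\Big\}+\frac{Dr_i}\eta\le2r_i\min\Big\{1,\frac{r_i+D}{\eta}\Big\}.
\]
The noise raises $\Phi$ by an amount in $[0,C\eta]$. So the expected local regret on the stretch is at most $C\eta+2Q_q(\eta)\le3C\eta$.

Entering and leaving the stretch cost at most $2CD$ in total. Outside the stretches the two policies agree. Using \eqref{eq:local}, $e_p\le CD$ and $3CD\le2C\eta_k$, we get
\begin{equation}\label{eq:comb}
\E_\gamma\Reg_T^{\GL}\le e_s'+\sum_{i<s}g_i+\sum_{\text{stretches}}\Big(5C\eta_k-\sum_{p<i<q}g_i\Big).
\end{equation}

\emph{First bound.} Before a stretch in epoch $k$, the $g_i$ of that epoch sum to more than $5C\eta_k/\eps$. Thus the terms $5C\eta_k$ in \eqref{eq:comb} sum to at most $\eps\sum_{i<s}g_i$. Now apply \eqref{eq:local}.

\emph{Second bound.} Since $Q_i(\eta)=t_i$ for $\eta\le H$, epoch $0$ consists of the periods with $t_i\le CH$. By \eqref{eq:acc}, the fetches of L-LFU up to time $t$ cost at most $t$. Let $m=k(s)$. If $m=0$, then $\Reg_T^{\GL}\le2T$ and $U(T)=T$, so we are done.

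Let $m\ge1$. The $g_i$ of epoch $0$ sum to at most $2C\eta_0$, by the fetch bound and $e_i'-e_{i-1}\le r_i$. In an epoch $k\ge1$, the condition $Q_i(\eta_k)\le C\eta_k$ gives $r_i\le C\eta_k$. Hence $g_i,e_i'\le2C\eta_k$. Among the $g_i$ of this epoch that do not cancel in \eqref{eq:comb}, all but at most two fit within the budget $5C\eta_k/\eps$. The exceptions are the one that exceeds the budget and the last one. Consequently,
\[
\E_\gamma\Reg_T^{\GL}\le2C\eta_m+\sum_{k=0}^m\Big(\frac5\eps+9\Big)C\eta_k\le\frac{30\,C\eta_m}{\eps}.
\]
Finally, $Q_s(\eta_{m-1})>C\eta_{m-1}$ and $Q_s$ is nonincreasing. This gives $U(T)\ge C\eta_{m-1}=C\eta_m/2$. \qed
\end{proof}

\section{Proof of parts (a) and (b) of Theorem~\ref{thm:main}}\label{app:main}
Draw $\nu$ as a uniformly random rearrangement of $\mu$. Since L-LFU is label-invariant, this does not change its expected hits or regret. We construct a process that always holds a better cache than $\pi$, and show that L-LFU needs no more exchanges than this process does.

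\subsection{The law of the next request}
The function $w(X)=\E\prod_f\nu(f)^{X(f)}$ is symmetric. Given the past, including the policy's randomness, the next request is $f$ with probability $w(X+\mathbf e_f)/w(X)$. Here $X$ is the current count vector and $\mathbf e_f$ is a unit vector. Suppose that $f\ne f'$ and $X(f)=X(f')+m$ with $m\ge0$. Swapping the roles of $f$ and $f'$ shows that $w(X+\mathbf e_f)-w(X+\mathbf e_{f'})$ equals
\[
\tfrac12\E\Big[\big(\nu(f)^m-\nu(f')^m\big)\big(\nu(f)-\nu(f')\big)\big(\nu(f)\nu(f')\big)^{X(f')}\prod_{j\ne f,f'}\nu(j)^{X(j)}\Big]\ge0 .
\]
Thus the probability has the form $p(X(f))$, where $p$ is nondecreasing and depends only on the histogram of $X$. We extend $p$ monotonically to counts that no file has.

\subsection{Profiles}
For $\ell\ge0$, let $n(\ell)$ and $N(\ell)$ be the numbers of files with count equal to $\ell$ and at least $\ell$. The \emph{profile} of a cache $S$ is $F(\ell)=|\{f\in S:X(f)\ge\ell\}|$. Write $k_F(\ell)=F(\ell)-F(\ell+1)$. Profiles correspond exactly to the integer vectors $k_F$ with $0\le k_F\le n$ and sum $C$. We put
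\[
\|F\|=\sum_{\ell\ge1}F(\ell)=X(S),\qquad F^*=\min\{C,N\}.
\]
Every profile satisfies $F\le F^*$ pointwise. The hit probability of $S$ is
\begin{equation}\label{eq:hit}
\sum_\ell k_F(\ell)p(\ell)=Cp(0)+\sum_{\ell\ge1}F(\ell)\big(p(\ell)-p(\ell-1)\big),
\end{equation}
which is nondecreasing in $F$. We use two operations on profiles.

A \emph{greedy step} replaces $F$ by $\Gamma F=\min\{F+1,F^*\}$. It raises $\|F\|$ by $\gap(F):=|\{\ell:F(\ell)<F^*(\ell)\}|$. To interpret it, let $a$ be the smallest count in $S$ and $b$ the largest count outside $S$. Then $F(\ell)<F^*(\ell)$ exactly when $a<\ell\le b$. So $\gap(F)=\max\{b-a,0\}$, and if $b>a$ the step exchanges a file of count $a$ for one of count $b$.

A \emph{request step} $(\ell,J)$, with $1\le J\le n(\ell)$, raises $N(\ell+1)$ by one. The profile $F$ \emph{scores a hit} if $J\le k_F(\ell)$. In that case $F(\ell+1)$ rises by one, and otherwise $F$ is unchanged. The result is a profile for the new histogram.

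For two profiles let $d(F,F')=\max_{\ell\ge0}(F(\ell)-F'(\ell))$. This is a nonnegative integer, since $F(0)=F'(0)=C$. It is zero exactly when $F\le F'$.

\begin{lemma}\label{lem:d}
\begin{enumerate}[label=(\roman*)]
\item Applying the same request step to $F$ and $F'$ does not increase $d(F,F')$.
\item Replacing $m$ files in the cache with profile $F$ increases $d(F,F')$ by at most $m$. Moreover, $d(F,\Gamma F')\le\max\{d(F,F')-1,0\}$.
\item $\|F\|-\|F'\|\le d(F,F')\,\gap(F')$. If $d(F,F')=0$, then $\gap(F')\le\gap(F)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The difference can increase only at level $\ell+1$, and only if $k_{F'}(\ell)<J\le k_F(\ell)$. In that case, before the step,
\[
F(\ell+1)-F'(\ell+1)+1\le F(\ell)-F'(\ell)\le d(F,F').
\]
(ii) One replacement raises each $F(\ell)$ by at most one. Also $F-\Gamma F'=\max\{F-F'-1,\,F-F^*\}$, and $F-F^*\le0$.

(iii) The inequality $F(\ell)>F'(\ell)$ is possible only at the $\gap(F')$ levels where $F'(\ell)<F^*(\ell)$. If $F\le F'$, then $F(\ell)<F^*(\ell)$ at all these levels. \qed
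\end{proof}

\subsection{The coupling}
Run $\pi$ for $T$ slots, with no replacement after slot $T$, and let $P$ be its profile. Before each slot, list the files of each count with those cached by $\pi$ first, breaking ties by index. Encode the request as $(\ell,J)$, where $\ell$ is its count and $J$ is its position in the list. Given the past, each pair $(\ell,J)$ has probability $p(\ell)$. So any profile determined by the past scores a hit with probability \eqref{eq:hit}. The request step of $P$ describes the actual hit or miss of $\pi$.

We maintain two more profiles $V$ and $Z$, both initially equal to $P$. Each slot consists of the following operations.
\begin{enumerate}
\item Apply the request step $(\ell,J)$ to $P$, $V$ and $Z$.
\item Update $P$ by the replacements that $\pi$ makes for the next slot.
\item While $d(P,V)>0$, apply $\Gamma$ to $V$.
\item While $\gap(V)\ge H$, apply $\Gamma$ to $V$.
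\item If $\gap(Z)\ge H$, apply $\Gamma$ to $Z$.
\end{enumerate}
The loops terminate, since each of their steps raises $\|V\|$. Let $I$, $I'$ and $K$ count the greedy steps made in lines 3, 4 and 5. Let $h^V$ and $h^Z$ count the hits of $V$ and $Z$.

\emph{$Z$ has the law of L-LFU.} By \eqref{eq:inv}, an exchange of L-LFU is the greedy step of line 5. Both in the coupling and in a run of L-LFU, the histogram and the profile form a Markov chain. In this chain, level $\ell$ is requested with probability $n(\ell)p(\ell)$, and the request is a hit with conditional probability $k_Z(\ell)/n(\ell)$. Hence $\E h^Z=\E h_T^{\LL}$. Also, as in \eqref{eq:acc}, $\gap(Z)\le H-1$ after every slot and $\|Z\|=h^Z+HK$.

\emph{$V$ dominates $\pi$.} At the start of every slot, $P\le V$. By \eqref{eq:hit} and by Lemma~\ref{lem:d}(i) and (ii),
\begin{equation}\label{eq:V}
\E h^V\ge\E h_T^\pi,\qquad I\le u_T^\pi .
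\end{equation}
A step in line 3 raises $\|V\|$ by at least $1$, and a step in line 4 raises it by at least $H$. Therefore $\|V\|\ge h^V+I+HI'$.

\emph{$Z$ moves no more often than $V$.} We claim that after every slot,
\begin{equation}\label{eq:pot}
K+d(V,Z)\le I+I' .
\end{equation}
Both sides start at zero. Line 1 does not increase $d(V,Z)$. Each step in lines 3 and 4 raises the right side by one and the left side by at most one. If $Z$ moves in line 5, then $\gap(Z)\ge H>\gap(V)$. By Lemma~\ref{lem:d}(iii), $d(V,Z)\ge1$ at that moment, and by Lemma~\ref{lem:d}(ii) the move lowers $d(V,Z)$ by at least one. This proves \eqref{eq:pot}.

\subsection{Completing the proof}
At time $T$, Lemma~\ref{lem:d}(iii) gives $\|Z\|\ge\|V\|-H\,d(V,Z)$. With \eqref{eq:pot},
\[
h^Z=\|Z\|-HK\ \ge\ \|V\|-H(I+I')\ \ge\ h^V-(H-1)I .
\]
Take expectations and use \eqref{eq:V} and $H-1\le D$. We obtain
\[
\E h_T^{\LL}\ge\E[h_T^\pi-Du_T^\pi],
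\]
which is part (a).

By \eqref{eq:acc}, $Hu_T^{\LL}\le HK_T\le\Phi(X_T)-h_T^{\LL}$ on every sample path. Hence
\[
\E\Reg_T^{\LL}\le\Big(1+\frac DH\Big)\E\big[\Phi(X_T)-h_T^{\LL}\big]\le\Big(1+\frac DH\Big)\bar R_H^\pi(T,\mu).
\]
Taking the infimum over $\pi$ proves part (b). \qed

\section{Proof of parts (c) and (d) of Theorem~\ref{thm:main}}\label{app:cd}
\emph{Part (c).} The first inequality follows from part (b) and Lemma~\ref{lem:guard}. Now let $\Delta_{\min}>0$. By Hoeffding's inequality, the probability that $\mathcal C$ is not a top-$C$ set of $X_T$ is exponentially small in $T$. Since $\beta_T$ is at most $T$ times this probability, $\beta_T\to0$. For every $\pi$, \eqref{eq:beta} gives
\[
R_S^{\GL}(T,\nu)\le R_H^{\GL}(T,\nu)\le2(1+\eps)\big(\bar R_S^\pi(\infty,\mu)+\beta_T\big).
\]
Let $T\to\infty$ and take the infimum over $\pi$.

\emph{Part (d).} Take $\nu=\mu=(1,0)$. Either never fetching or fetching after the first miss shows that $\OPT_H(T,\mu)\le\frac12\min\{T,D+1\}$. With probability $1/2$ the given policy starts with file $2$. If it then never fetches file $1$, its ratio is unbounded. Otherwise it does so after $n\ge1$ misses, and its regret at $T=n+1$ is at least $(n+D)/2$. For $D\ge1$,
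\[
\frac{n+D}{\min\{n+1,D+1\}}\ge\frac{2D}{D+1}=2-\frac2{D+1}. \tag*{\qed}
\]

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}
We call $\Phi(\mu)-\nu(S_t)$ the \emph{loss} in slot $t$. Then $R_S$ is the expected total loss plus the expected fetch cost, and the loss is at least $\Delta_{\min}|\mathcal C\setminus S_t|$.

\subsection{Part (a)}
On average, $C(1-C/L)$ files of $\mathcal C$ are missing from $S_1$. Each of them is either fetched by time $T$ or contributes $\Delta_{\min}$ to the loss in every slot. \qed

\subsection{Part (b)}
By Theorem~\ref{thm:main}(c), it suffices to give one policy, which may use $\Delta$, with total regret $O(W)$. The argument is the same for all rearrangements, so take $\nu=\mu$.

Let $a(t)$ be the expected loss of a top-$C$ set $\hat S$ of $X_t$. We first show that
\begin{equation}\label{eq:a}
a(t)\le\min\Big\{\sqrt{2C/t},\ \frac{64}{C\Delta^3t^2}\Big\}\qquad(t\ge C).
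\end{equation}
Put $\xi=X_t/t-\mu$, and pair the files of $\mathcal C\setminus\hat S$ with those of $\hat S\setminus\mathcal C$. Each pair $(j,k)$ contributes $\mu_j-\mu_k\le|\xi_j|+|\xi_k|$ to the loss. So the loss is at most $\sqrt{2C}\,\|\xi\|_2$, and $\E\|\xi\|_2^2\le1/t$ gives the first bound.

For the second, let $\Delta_f=\mu_f-\mu_{C+1}$ if $f\le C$, and $\Delta_f=\mu_C-\mu_f$ otherwise. Then $\Delta_f\ge\Delta$ and $\mu_f/\Delta_f\le\mu_C/\Delta_{\min}\le1/(C\Delta)$. If $f$ is the member of a pair with the larger $|\xi_f|$, then $\Delta_f\le\mu_j-\mu_k\le2|\xi_f|$. Hence $\mu_j-\mu_k\le16\xi_f^4/\Delta_f^3$. The binomial fourth moment satisfies $\E\xi_f^4\le3\mu_f^2/t^2+\mu_f/t^3$. Summing over $f$ gives $a(t)\le48/(C\Delta^3t^2)+16/(\Delta^3t^3)$, which proves \eqref{eq:a}.

Let $J=\lceil\log\kappa\rceil\le\Lambda$. Define $\sigma_j=B^{2(1-2^{-j})}$ for $0\le j\le J$, and $\sigma_{j+1}=2\sigma_j$ for $j\ge J$. Then $\sigma_{j+1}=B\sqrt{\sigma_j}$ for $j<J$, and
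\[
\sqrt{\sigma_J}\ge B^{1-1/\kappa}=\min\{B/2,M\}.
\]
The policy loads a top-$C$ set of the counts after request $\tau_j=\lceil C\sigma_j\rceil$, for each $j\ge0$. By \eqref{eq:a}, $a(\tau_j)\le\min\{\sqrt{2/\sigma_j},\,64M^3/\sigma_j^2\}$. Recall that $CM=1/\Delta$ and $M\ge1$.

\emph{Loss.} The first $\tau_0=C$ slots lose at most $C$. The slots between $\tau_j$ and $\tau_{j+1}$ lose at most $2C\sigma_{j+1}a(\tau_j)$ in expectation. For $j<J$ these terms total at most $3CBJ$. This is $O(CD\Lambda)$ if $D\ge1$, and it is $O(C)$ if $D<1$, since then $J\le1$. For $j\ge J$ the terms are at most $4C\min\{\sqrt{2\sigma_j},\,64M^3/\sigma_j\}$. Splitting at $\sigma_j=M^2$ leaves two geometric series with sum $O(CM)$.

\emph{Fetches.} At most $J+1+2\max\{0,\log(2M/B)\}$ indices satisfy $j\le J$ or $\sigma_j\le M^2$. Each load costs at most $CD$, and $D\log(2M/B)\le2M$. So these loads and the next one cost $O(CD\Lambda+CM)$. Every later load has index $j+1$ with $j\ge J$ and $\sigma_j>M^2$. A file that it fetches is either outside $\mathcal C$, or a member of $\mathcal C$ missed by load $j$. The expected number of such files is at most
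\[
\big(a(\tau_j)+a(\tau_{j+1})\big)/\Delta\le128\,CM^4/\sigma_j^2 .
\]
These terms sum to $O(C)$. The total regret is therefore $O(W)$. \qed

\subsection{Part (c)}
We may assume that $\pi$ is label-invariant and that $\nu=\mu$. Files not mentioned below have popularity zero. Suppose that $\mu_f\ge\mu_{f'}>0$. Swapping these two popularities gives a law whose Kullback--Leibler divergence from $\mu$ is $(\mu_f-\mu_{f'})\ln(\mu_f/\mu_{f'})\le(\mu_f-\mu_{f'})^2/\mu_{f'}$. Label invariance and Pinsker's inequality yield
\begin{equation}\label{eq:pinsker}
\Prb(f\in S_{t+1})-\Prb(f'\in S_{t+1})\le(\mu_f-\mu_{f'})\sqrt{t/(2\mu_{f'})} .
\end{equation}

\emph{First instance.} Give $C$ files popularity $1/(2C)+\Delta/2$ and $C$ files popularity $1/(2C)-\Delta/2$, and pair the two groups. For $0\le t\le1/(8C\Delta^2)$, the right side of \eqref{eq:pinsker} is at most $1/2$. Summing over the pairs gives $\E|S_{t+1}\cap\mathcal C|\le3C/4$. Each of these slots loses at least $C\Delta/4$ in expectation, so $\OPT_S(\mu)\ge1/(32\Delta)$. Part (a) also gives $\OPT_S(\mu)\ge CD/2$, which is at least $CD\Lambda/6$ when $\Lambda<3$.

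\emph{Second instance.} Suppose that $\Lambda\ge3$. Let $K=\lfloor(\log\kappa)/2\rfloor$, so that $K\ge1$ and $K\ge\Lambda/5$. We use $L'=2^KC\le C\sqrt{\log B}$ files. Group $0$ has $C$ files, and group $j\in\{1,\dots,K\}$ has $2^{j-1}C$ files, as many as all earlier groups together. Define
\[
y_1=8^K\max\{2,B/M\},\qquad y_j=y_{j-1}^2,\qquad \delta_0=0,\qquad \delta_j=\frac{y_j}{8^KCB}.
\]
Then $\delta_1\ge\Delta$. Since $2^{K-1}(3K+1)\le4^K\le\kappa$, we have $y_K\le B$, and hence $\delta_K\le1/(2L')$. Give each file of group $j$ popularity $\theta-\delta_j$, with $\theta$ chosen to make the sum one. As $\theta\ge1/L'$, these popularities are at least $1/(2L')$. Also $\Delta_{\min}=\delta_1\ge\Delta$.

Put $\tau_0=\infty$ and $\tau_j=1/(8^KC\delta_j^2)$. Window $j$ consists of the slots $t$ with $\lfloor\tau_j\rfloor<t\le\lfloor\tau_{j-1}\rfloor$, and the $K$ windows are disjoint. Pair the files of the groups before $j$ with those of group $j$. For $t\le\tau_j$, the right side of \eqref{eq:pinsker} is at most $\delta_j\sqrt{L't}\le2^{-K}$. There are at most $2^{K-1}C$ pairs. So in the first slot of window $j$, the cache holds on average at most $3C/4$ files from the groups before $j$.

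Each other cached file adds at least $\delta_j$ to the loss in every slot in which it stays. Window $1$ is infinite. For $j\ge2$, the length of window $j$ times $\delta_j$ is at least
\[
(\tau_{j-1}-\tau_j-1)\delta_j=B-B/y_j-\delta_j\ge B/2\ge D/2 .
\]
Thus each such file is either replaced within the window, at cost $D$, or loses at least $D/2$ there. Summing over the windows gives $\OPT_S(\mu)\ge KCD/8\ge CD\Lambda/40$.

In all cases, one of the instances has $\OPT_S(\mu)\ge\max\{1/(32\Delta),CD\Lambda/40\}\ge W/72$. \qed

\section{Proof of Theorem~\ref{thm:ressto}}\label{app:ressto}
Draw $\nu$ at random as in Appendix~\ref{app:main}. Given the first $t$ requests, every later request equals $f$ with probability $\E[\nu(f)\mid\text{past}]=p(X_t(f))$. By Lemma~\ref{lem:guard}, it suffices to prove parts (a) and (b) for L-LFU without the factor $1+\eps$.

\emph{Part (a).} When $D=0$, \eqref{eq:inv} says that $A_t$ is a top-$C$ set of $X_t$. Since $p$ is nondecreasing, L-LFU maximizes the expected number of hits in every period.

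\emph{Part (b).} Let $b(t)=\Phi(\mu)-\E\nu(A_t)\ge0$. An exchange brings in a file with a larger count, so it does not lower the conditional mean of $\nu(A_t)$. Hence $b$ is nonincreasing. The regret of L-LFU under the schedule is
\[
\beta_T+r_1b(0)+\sum_{i=2}^sr_ib(t_{i-1})+D\,\E u_T^{\LL}.
\]
By the definition of $\rho$, $\sum_{i=2}^mr_i\le\rho\sum_{i=2}^mr_{i-1}$ for every $m\le s$. Summation by parts gives
\[
\sum_{i=2}^sr_ib(t_{i-1})\le\rho\sum_{i=2}^sr_{i-1}b(t_{i-1})\le\rho\sum_{t=0}^{T-1}b(t).
\]
The schedule does not increase the number of fetches. So the regret is at most $r_1b(0)$ plus $\rho$ times the regret of L-LFU in Setting 1. Every policy loses $r_1b(0)$ in the first period, so $r_1b(0)\le\OPT_H(T,\mu)$. The regret in Setting 1 is at most $2\,\OPT_H(T,\mu)$ by Theorem~\ref{thm:main}(b), because restricting the updates can only raise the benchmark.

\emph{Part (c).} For $\mu=(1,0)$, fetching after a first miss gives $\OPT_H\le(1+D)/2\le D$. For $\mu=(\frac12,\frac12)$, never fetching gives $\OPT_H\le\sqrt{\rho+1}/2\le\sqrt\rho$. After averaging over rearrangements, $x_1$ is uniform in both cases. Hence $q=\Prb(x_1\in S_2)$ is the same in both. The averaged regret is at least $(1-q)\rho$ in the first case and at least $(q-\frac12)D$ in the second. Use the first if $q\le3/4$ and the second otherwise. \qed

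\section{Proof of part (a) of Theorems~\ref{thm:adv} and~\ref{thm:resadv}}\label{app:lb}
We use random requests that are constant on blocks, as in \cite{faizal}, with the pairing of files from \cite{bhatt}. Divide the slots into consecutive blocks of lengths $b_1,\dots,b_n$. Assume that the blocks are the periods, or that they all have length at most $H$. Let $q(\eta)=\sum_jb_j\min\{1,b_j/\eta\}$. This function is positive, continuous and nonincreasing, so there is a unique $\lambda>0$ with $q(\lambda)=C\lambda$. We claim that
\begin{equation}\label{eq:claim}
R_A^\pi(T)\ge C\lambda/4 .
\end{equation}

In each block, repeatedly request one file drawn independently and uniformly from $\{1,\dots,2C\}$. This file is cached at the start of the block with probability at most $1/2$. If it is not, the policy gains nothing in the block. Either it cannot update, or it pays $D$ for at most $H-1\le D$ hits. So its expected net utility is at most $T/2$.

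Let $\zeta_j$ be $1$ if block $j$ requests file $1$, $-1$ if it requests file $2$, and $0$ otherwise. Choosing the more requested file from each of $C$ disjoint pairs gives
\[
\E\Phi(X_T)-\frac T2\ge\frac C2\,\E\Big|\sum_jb_j\zeta_j\Big|\ge\frac{C}{2\sqrt2}\,\E\Big(\sum_jb_j^2\zeta_j^2\Big)^{1/2}.
\]
The last step is Khintchine's inequality $\E|\sum_ja_j\omega_j|\ge\|a\|_2/\sqrt2$ for independent uniform signs $\omega_j$ \cite{szarek}, applied conditionally on the $|\zeta_j|$.

Put $c_j=\min\{1,b_j/\lambda\}$ and $\Xi=\sum_jc_j^2\zeta_j^2$. We have $\Prb(\zeta_j\ne0)=1/C$ and $\sum_jc_j^2\le q(\lambda)/\lambda=C$. Hence $\E[\Xi\mid\zeta_j\ne0]\le2$. The Cauchy--Schwarz and Jensen inequalities give
\[
\E\Big(\sum_jb_j^2\zeta_j^2\Big)^{1/2}\ge\sum_j\frac{b_jc_j}{C}\,\E\big[\Xi^{-1/2}\mid\zeta_j\ne0\big]\ge\frac{q(\lambda)}{\sqrt2\,C}=\frac\lambda{\sqrt2}.
\]
This proves \eqref{eq:claim}.

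If $T<H$, use a single block. Then $C\lambda=T\ge U(T)$, and we are done. Otherwise apply \eqref{eq:claim} twice. The first partition consists of the periods and gives $q_1,\lambda_1$. The second consists of blocks of length $H$, the last possibly shorter, and gives $q_2,\lambda_2$. Let $\eta=\max\{\lambda_1,\lambda_2\}$. At least half of the slots lie in blocks of full length $H>D$, so
\[
Q_s(\eta)\le q_1(\eta)+T\min\{1,D/\eta\}\le q_1(\eta)+2q_2(\eta)\le3C\eta .
\]
Therefore $U(T)\le4C\eta\le16R_A^\pi(T)$. \qed

\end{document}
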